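# The Exact Range of Orders for Distributed Policy Evaluation with Fractional Order Dynamics and Convex Costs

Claude

*Autonomous unpublished manuscript*

A network of agents can evaluate a policy with a primal-dual flow whose primal and dual variables have Caputo orders $\alpha,\beta\in(0,2)$. Dai et al. stated its convergence for quadratic costs with a common Hessian, when $\alpha,\beta<1$ or $1<\alpha=2-\beta$. We determine the exact range of orders for convex costs on connected undirected graphs, with zero initial velocity for an order above one. If $\alpha+\beta\le2$, the agents approach consensus on the optimal set for all finite convex costs whose sum has a nonempty bounded set of minimizers. The time-averaged Lagrangian gap is then $O(T^{-\kappa})$, where $\kappa=\min\{\alpha,\beta\}$. If $\alpha+\beta>2$, the flow diverges for some strongly convex quadratic costs. For costs that are $C^2$ near a nondegenerate optimum, and for every convergent pair other than $(1,1)$, we also show that the error has exact order $t^{-\kappa}$ outside an explicit set of initial values.

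## 1. Introduction

In cooperative multiagent reinforcement learning, the agents observe a common state but receive private rewards. Evaluating a joint policy with linear features then amounts to minimizing a sum of local costs under a consensus constraint. A standard continuous-time method for such problems is the primal-dual flow of the augmented Lagrangian [1, 2].

Dai et al. [3] replaced the two time derivatives of this flow by Caputo derivatives of orders $0<\alpha<2$ and $0<\beta<1$. Their Theorems 1 and 2 assert convergence, without a rate, for $\alpha,\beta<1$ and for $1<\alpha=2-\beta$. Their costs are quadratic and share one Hessian. Cheng et al. [4] used fractional order dynamics for Sylvester equations, and discrete-time fractional algorithms for distributed optimization appear in [5, 6].

Several neighboring problems are better understood. For fractional gradient flows with one order $\alpha\le1$, Liang et al. [7] obtained an $O(t^{-\alpha})$ rate for convex costs; see also [8]. With equal orders at most one, the primal-dual flow belongs to the theory of Volterra equations with a monotone nonlinearity [9]. Vergara and Zacher [10] constructed Lyapunov functions for gradient systems of fractional order, including orders between one and two. For unequal orders at most one, Brandibur and Kaslik [11] characterized the stability of planar linear systems, with decay $O(t^{-\min\{\alpha,\beta\}})$, and Diethelm et al. [12] treated linear and linearized stability in higher dimensions. We know of no earlier global convergence theorem for the primal-dual flow with unequal orders and general convex costs.

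Our contributions, for connected undirected graphs and zero initial velocities, are the following.

(1) We prove convergence to the optimal set on the whole triangle $\alpha,\beta>0$, $\alpha+\beta\le2$, with an averaged rate. The costs are arbitrary finite convex functions with a nonempty bounded optimal set. They need not be differentiable or strongly convex (Theorem 1).

(2) For costs that are $C^2$ near a nondegenerate optimum, we compute the coefficient of $t^{-\kappa}$ in the error at every point of the triangle except $(1,1)$ (Theorem 2).

(3) We construct a divergent instance for every other pair in $(0,2)^2$. For $\alpha>\beta$ it is a policy evaluation problem, so the entire design range of [3] is settled for the problem of that paper (Theorem 3).

The proof of Theorem 1 uses a convolution inequality for convex functions from [13, 14]. We apply it to the Lagrangian gap when $\alpha>\beta$ and to its convex conjugate when $\alpha<\beta$. These two choices parallel the causal and anticausal multipliers of Zames and Falb [15]. The main new point is that a multiplier of order $1-\kappa$ makes the total dissipation finite whenever the orders differ, despite the long memory of the initial value.

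Section 2 formulates the problem and collects three lemmas. Section 3 proves the theorems, Section 4 works out an example, and Section 5 concludes.

## 2. Problem Formulation

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm and its operator norm, $\mathbf 1$ for the vector of ones, and $1_E$ for an indicator. The subdifferential and the conjugate of a convex function $\Psi$ are $\partial\Psi$ and $\Psi^*$. The convolution $*$ is taken over $[0,t]$, and "AC" means absolutely continuous on compact intervals. The constant $C$ may change from line to line.

### 2.2. Graph Theory

**Assumption 1.** The $n\ge2$ agents communicate over a connected undirected graph with positive edge weights.

Let $L$ be the Kronecker product of the graph Laplacian with $I_d$. It is positive semidefinite, and $\ker L=\{\mathbf 1\otimes v:v\in\mathbb R^d\}$. Let $P$ be the orthogonal projector onto $\ker L$ and $L^\dagger$ the pseudoinverse. Then $I-P=L^\dagger L$.

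### 2.3. Fractional Order Calculus

For $a>0$, put $k_a(t)=t^{a-1}/\Gamma(a)$ and $J^ay=k_a*y$. We have $J^aJ^b=J^{a+b}$. If $y$ is AC, so is $J^ay=k_{a+1}y(0)+J^{1+a}y'$.

**Definition 1.** For $0<a<2$, the Caputo equation $\mathcal D^ay=v$ means $y=y(0)+J^av$. For $a>1$ this includes the condition $y'(0)=0$.

The first lemma is a form of the known inequality of [13, 14]. We prove it because we need its remainder term for nonsmooth functions.

**Lemma 1.** *Let $0<b<1$, and let $\Psi:\mathbb R^m\to[0,\infty]$ be convex and lower semicontinuous with $\Psi(0)=0$. Let $y,w\in L^\infty(0,T)$ satisfy $w(t)\in\partial\Psi(y(t))$ a.e. Suppose that $J^by$ is AC, and put $v=(J^by)'$ and*
$$B_\Psi(s,t)=\Psi(y(s))-\Psi(y(t))-\langle w(t),y(s)-y(t)\rangle\ge0 .$$
*Then*
$$\int_0^T\langle w,v\rangle\,dt\ge J^b[\Psi(y)](T)+\iint_{0<s<t<T}|k_b'(t-s)|\,B_\Psi(s,t)\,ds\,dt,\tag{1}$$
$$\Psi(y)\le J^{1-b}\langle w,v\rangle\quad\text{a.e.}\tag{2}$$

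*Proof.* The subgradient inequality gives $0\le\Psi(y)\le\langle w,y\rangle$, so $\Psi(y)$ is bounded. Let $a=1-b$. The Mittag-Leffler function $E_a(-t^a)$ is completely monotone, equals $1$ at $0$, is asymptotic to $k_b(t)$ at infinity, and has Laplace transform $s^{a-1}/(s^a+1)$ [16].

Put $K_j(t)=jE_a(-jt^a)$ and $h_j=-K_j'/j$. The $h_j$ are dilations of one probability density and form an approximate identity, and $K_j=h_j*k_b$. Thus $K_j\to k_b$ in $L^1(0,T)$. The convergence is also pointwise, so $K_j'\to k_b'$ pointwise by convexity.

Since $J^by(0)=0$,
$$(h_j*v)(t)=(K_j*y)'(t)=K_j(t)y(t)+\int_0^t|K_j'(t-s)|\,(y(t)-y(s))\,ds .$$
Take the inner product with $w(t)$ and compare with the same formula for $(K_j*\Psi(y))'$. This yields
$$\langle w,h_j*v\rangle(t)\ge(K_j*\Psi(y))'(t)+\int_0^t|K_j'(t-s)|\,B_\Psi(s,t)\,ds .$$
Integration and Fatou's lemma give (1). If we instead drop the last term and convolve with $k_a$, we get $J^a\langle w,h_j*v\rangle\ge h_j*\Psi(y)$. Its limit in $L^1$ is (2). ∎

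**Lemma 2.** *Let $0<c\le2$ and $y\in L^\infty(0,T)$, and suppose that $J^cy$ is AC. Put*
$$Q(t)=\int_0^t\langle y,(J^cy)'\rangle\,d\tau,\qquad \bar Q(T)=\max_{[0,T]}Q .$$
*Then $Q\ge0$. For $0<s<t\le T$, with $C$ depending only on $a$ and $c$,*
$$\Big|\int_s^tk_a\,y\,d\tau\Big|\le C\,\bar Q(T)^{1/2}s^{a-c/2}\qquad(0<a<c/2),\tag{3}$$
$$|J^ay(t)-J^ay(s)|\le C\,\bar Q(T)^{1/2}(t-s)^{a-c/2}\qquad(c/2<a<c).\tag{4}$$

*Proof.* We first show that $Q\ge0$ and that
$$\Big|\int_s^ty\,d\tau\Big|\le C\,\bar Q^{1/2}(t-s)^{1-c/2},\qquad0\le s<t\le T.\tag{5}$$
For $c=2$ this follows from $Q(t)=\frac12|\int_0^ty|^2$. For $c\le1$ we have
$$2Q(t)\ge J^c|y|^2(t)\ge k_c(t-s)\int_s^t|y|^2,$$
trivially if $c=1$ and by (1) with $\Psi=\frac12|\cdot|^2$ if $c<1$. The Cauchy–Schwarz inequality then gives (5).

For $1<c<2$, put $b=2-c$ and $\eta=J^{c-1}y$, so that $(J^b\eta)'=y$. Applying (1) to $\eta$ gives $2Q\ge J^b|\eta|^2$. Moreover,
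$$\int_s^ty=\int_s^tk_b(t-\tau)\eta(\tau)\,d\tau-\int_0^s[k_b(s-\tau)-k_b(t-\tau)]\,\eta(\tau)\,d\tau .$$
Both weights are nonnegative and have mass at most $k_{b+1}(t-s)$, and the second is at most $k_b(s-\tau)$. By Cauchy–Schwarz, each integral has norm at most $(2\bar Q\,k_{b+1}(t-s))^{1/2}$. This proves (5).

Integration by parts and (5) bound the left side of (3) by $C\bar Q^{1/2}\big(t^{a-c/2}+\int_s^\infty\tau^{a-1-c/2}d\tau\big)$, which proves (3).

For (4), put $h=t-s$ and $m(\tau)=k_a(\tau+h)-k_a(\tau)$. Then
$$J^ay(t)-J^ay(s)=\int_0^hk_a(\tau)y(t-\tau)\,d\tau+\int_0^sm(\tau)y(s-\tau)\,d\tau .$$
Integrate by parts, using the primitives of $y(t-\cdot)$ and $y(s-\cdot)$ that vanish at $\tau=0$. By (5), the result is at most $C\bar Q^{1/2}$ times
$$h^{a-c/2}+\sup_{\tau>0}\tau^{1-c/2}|m(\tau)|+\int_0^\infty\tau^{1-c/2}|m'(\tau)|\,d\tau .$$
For $h=1$ this is finite, because $0<a-c/2<1$ and, at infinity, $m=O(\tau^{a-2})$ and $m'=O(\tau^{a-3})$. By scaling it equals $Ch^{a-c/2}$. ∎

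Fix a probability density $\chi\in C_c^\infty(0,1)$ that is positive on $[1/4,3/4]$, and put $\chi_R(t)=R^{-1}\chi(t/R)$.

**Lemma 3.** *If $0<a<2$ and $y$ is locally bounded, then*
$$|(\chi_R*y)(t)|\le CR^{-a}\sup_{[0,t]}|J^ay|,$$
*where $C$ depends only on $a$ and $\chi$.*

*Proof.* The function $\psi=J^{2-a}\chi''$ is continuous and satisfies $J^a\psi=\chi$. Two integrations by parts show that $\psi(t)=O(t^{-1-a})$, so $\psi\in L^1(0,\infty)$. With $\psi_R(t)=R^{-1}\psi(t/R)$, scaling gives $\chi_R*y=R^{-a}\psi_R*J^ay$. ∎

### 2.4. Policy Evaluation

Approximate the value of a state $s$ by $\phi(s)^Tv$, with $v\in\mathbb R^d$. Let $\gamma$ be the discount factor, $s'$ the next state, and $R_i$ the reward of agent $i$. Let $\widehat A$, $\widehat C$ and $\widehat b_i$ be the sample averages of $\phi(s)(\phi(s)-\gamma\phi(s'))^T$, $\phi(s)\phi(s)^T$ and $R_i\phi(s)$. As in [3], minimizing the regularized projected Bellman error is equivalent to minimizing $\sum_if_i$, where
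$$f_i(v)=\tfrac12(\widehat Av-\widehat b_i)^T\widehat C^{-1}(\widehat Av-\widehat b_i)+\tfrac\rho2|v|^2 .\tag{6}$$
Here $\widehat A$ is invertible, $\widehat C\succ0$ and $\rho\ge0$. We work with a much larger class of costs.

**Assumption 2.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and $\Theta=\operatorname{argmin}\sum_if_i$ is nonempty and bounded.

Besides (6), this allows agent-dependent samples, $\ell_1$ regularization, and absolute or Huber losses.

## 3. Fractional Order Dynamics with Convex Costs

Stack the local estimates as $\theta=(\theta_1,\dots,\theta_n)$ and put $F(\theta)=\sum_if_i(\theta_i)$. The problem is to minimize $F$ subject to $L\theta=0$. Its augmented Lagrangian is
$$\mathscr L(\theta,\lambda)=F(\theta)+\langle\lambda,L\theta\rangle+\tfrac12\langle\theta,L\theta\rangle .$$
For $\alpha,\beta\in(0,2)$, consider
$$\mathcal D^\alpha\theta=-q-L\theta-L\lambda,\qquad\mathcal D^\beta\lambda=L\theta,\qquad q(t)\in\partial F(\theta(t)).\tag{7}$$
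With the costs (6) and zero initial values, this is Algorithm 1 of [3]. Throughout,
$$c=\alpha+\beta,\qquad\kappa=\min\{\alpha,\beta\}.$$

A solution consists of continuous $\theta,\lambda$ and a measurable $q$ that satisfy (7) in the sense of Definition 1. The map $\partial F$ is locally bounded, with closed graph and nonempty convex values, and $J^a:L^\infty(0,T)\to C[0,T]$ is compact. The usual Kakutani–Fan fixed point argument therefore gives a local solution, and it continues any solution that is bounded on a finite interval. We consider an arbitrary maximal solution on $[0,T_{\max})$; uniqueness is not needed.

Fix $v^\star\in\Theta$ and put $\theta^\star=\mathbf 1\otimes v^\star$. Since $0\in\sum_i\partial f_i(v^\star)$, there is $q^\star\in\partial F(\theta^\star)$ with $Pq^\star=0$. Define
$$\lambda^\star=P\lambda(0)-L^\dagger q^\star,\qquad x=\theta-\theta^\star,\qquad u=\lambda-\lambda^\star,\qquad p=q-q^\star+Lx .$$
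The Lagrangian gap is
$$\Phi(x)=\mathscr L(\theta^\star+x,\lambda^\star)-\mathscr L(\theta^\star,\lambda^\star)=F(\theta^\star+x)-F(\theta^\star)-\langle q^\star,x\rangle+\tfrac12\langle x,Lx\rangle .$$
It is convex and nonnegative. Its zero set is the compact set $\mathbf 1\otimes(\Theta-v^\star)$, so all its sublevel sets are bounded. With $x_0=x(0)$ and $u_0=u(0)$, system (7) becomes
$$x=x_0-J^\alpha(p+Lu),\qquad u=u_0+J^\beta Lx,\qquad p\in\partial\Phi(x),\qquad Pu=0 .\tag{8}$$

**Lemma 4.** *The function $x$ is AC on $[0,T_{\max})$.*

*Proof.* This is clear for $\alpha\ge1$. Let $\alpha<1$ and $0<h<T<T_{\max}$. For negative times, extend $x$ and $u$ by their initial values, and extend $\xi=p+Lu$ and $y=Lx$ by zero. Write $\Delta x(t)=x(t)-x(t-h)$, and similarly for the other functions. Then $\Delta x=-J^\alpha\Delta\xi$ and $\Delta u=J^\beta\Delta y$.

Apply (2) to $\Delta x$, with $b=1-\alpha$, $\Psi=|\cdot|$ and $w=\Delta x/|\Delta x|$, where $w=0$ if $\Delta x=0$. This gives $|\Delta x|\le-J^\alpha\langle w,\Delta\xi\rangle$. For $t>h$, monotonicity of $\partial\Phi$ gives $\langle w,\Delta p\rangle\ge0$. Hence $\delta=|\Delta x|+|\Delta u|$ satisfies
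$$\delta\le K*(1_{(0,h)}+\delta)\quad\text{on }[0,T],\qquad K=C(k_\alpha+k_\beta),$$
with $C$ independent of $h$. For large $\sigma$, the kernel $K$ has norm less than one in $L^1(e^{-\sigma t}dt)$, so $K_\infty=\sum_{j\ge1}K^{*j}\in L^1(0,T)$. Iteration yields $|x(t)-x(t-h)|\le\int_{t-h}^tK_\infty$ for $h\le t\le T$, which proves the claim. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\alpha,\beta>0$ satisfy $\alpha+\beta\le2$. Every maximal solution of (7) is defined and bounded on $[0,\infty)$, and*
$$\lim_{t\to\infty}\operatorname{dist}(\theta(t),\mathbf 1\otimes\Theta)=0 .$$
*In particular, if the minimizer is unique, every $\theta_i(t)$ converges to it. Moreover, for a constant $C$ depending on the solution,*
$$\frac1T\int_0^T\big[\mathscr L(\theta(t),\lambda^\star)-\mathscr L(\theta^\star,\lambda^\star)\big]dt\le CT^{-\kappa},\qquad T\ge1.\tag{9}$$

*Proof.* It suffices to prove boundedness, $\Phi(x(t))\to0$, and (9). Steps 1–4 treat $\alpha\ne\beta$, in which case $\kappa<c/2\le1$. Define
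$$B(s,t)=\Phi(x(s))+\Phi^*(p(t))-\langle p(t),x(s)\rangle .$$
By Fenchel's equality, this is the remainder $B_\Phi(s,t)$ of Lemma 1 for the pair $(x,p)$. Note that $\Phi^*\ge0=\Phi^*(0)$, and that $\Phi(x)-\frac12\langle x,Lx\rangle$ is convex with subgradient $p-Lx$. Consequently,
$$\Phi(x(s))\le B(s,t)+\langle p(t),x(s)\rangle,\qquad|Lx(s)-Lx(t)|^2\le2|L|\,B(s,t).\tag{10}$$

*Step 1: the energy estimate.* Suppose first that $\alpha>\beta$, and put $y=p+Lu$. By (8),
$$J^\beta x=k_{\beta+1}x_0-J^cy .$$
Both $J^\beta x$ and $J^cy$ are AC by Lemma 4. Differentiate, take the inner product with $y$, and use $u'=L(J^\beta x)'$. With $Q$ as in Lemma 2, we obtain
$$Q(T)+\tfrac12|u(T)|^2+\int_0^T\langle p,(J^\beta x)'\rangle=\tfrac12|u_0|^2+\Big\langle x_0,\int_0^Tk_\beta\,y\Big\rangle.\tag{11}$$

If $\alpha<\beta$, put $y=Lx$ instead. Eliminating $u$ from (8) gives
$$x=x_0-J^\alpha p-k_{\alpha+1}Lu_0-LJ^cy .$$
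Here $x$ and $J^cy$ are AC, and hence so is $J^\alpha p$. Differentiate and take the inner product with $x$:
$$Q(T)+\tfrac12|x(T)|^2+\int_0^T\langle x,(J^\alpha p)'\rangle=\tfrac12|x_0|^2-\Big\langle u_0,\int_0^Tk_\alpha\,y\Big\rangle.\tag{12}$$

Apply (1) with $\Psi=\Phi$ to the integral on the left of (11). In (12), apply it with $\Psi=\Phi^*$, using $x\in\partial\Phi^*(p)$; the remainder is then $B_{\Phi^*}(s,t)=B(t,s)$. Thus all three terms on the left are nonnegative in both cases.

Fix $t_0\in(0,T_{\max})$ and split the integral on the right at $t_0$. Since $\kappa<c/2$, inequality (3) bounds the right side by $C+C\bar Q(T)^{1/2}$, with $C$ independent of $T<T_{\max}$. It follows that $\bar Q(T)\le C+C\bar Q(T)^{1/2}$. So $\bar Q$ is bounded, and therefore so is every term on the left. In particular, (1) gives
$$\iint_\Omega|t-s|^{\kappa-2}B(s,t)\,ds\,dt<\infty,\tag{13}$$
where $\Omega=\{0<s<t<T_{\max}\}$ if $\alpha>\beta$, and $\Omega=\{0<t<s<T_{\max}\}$ if $\alpha<\beta$.

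*Step 2: boundedness.* Let $\alpha>\beta$. Step 1 bounds $u$ and $J^\beta\Phi(x)$. By (4) with $a=\alpha$, the function $x=x_0-J^\alpha y$ is uniformly Hölder continuous. The bound on $J^\beta\Phi(x)$ gives $\int_{t-1}^t\Phi(x)\le C$ for $t\ge1$. So $x$ visits a fixed sublevel set of $\Phi$ in every unit interval, and is therefore bounded.

Let $\alpha<\beta$. Step 1 bounds $x$, and hence $p$. By (4) with $a=\beta$, the function $u$ is uniformly Hölder continuous. Lemma 3 and the first equation in (8) bound $\chi*(p+Lu)$. Since $u=L^\dagger Lu$, they also bound $\chi*u$. As $|u(t)-(\chi*u)(t)|\le C$ for $t\ge1$, the function $u$ is bounded. Finally, $x-x_0$ is the integral of order $\alpha<1$ of a bounded function, so it is uniformly Hölder continuous.

In both cases $T_{\max}=\infty$, the functions $x,u,p$ are bounded, and $x$ is uniformly continuous.

*Step 3: convergence.* By (8), $J^\alpha Pp=P(x_0-x)$ and $J^\beta Lx=u-u_0$ are bounded. Lemma 3 gives
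$$|\chi_R*Pp|+|\chi_R*Lx|\le CR^{-\kappa},\qquad R\ge1.\tag{14}$$
For $\bar p$ and $\bar x$ in a fixed bounded set, the identity $I=P+L^\dagger L$ gives
$$|\langle\bar p,\bar x\rangle|\le C(|P\bar p|+|L\bar x|).\tag{15}$$

Fix $R\ge1$. For $s\ge R$, put $t_s=s+R$ if $\alpha>\beta$ and $t_s=s$ if $\alpha<\beta$, and define
$$m_R(s)=\int\chi_R(t_s-t)B(s,t)\,dt .$$
This integral involves only pairs $(s,t)\in\Omega$ with $|t-s|\le R$. Hence $m_R\in L^1(R,\infty)$ by (13). Average both inequalities in (10) over $t$ with the same density. Using (14) and (15), we get
$$|Lx(s)|\le Cm_R(s)^{1/2}+CR^{-\kappa},\qquad\Phi(x(s))\le m_R(s)+Cm_R(s)^{1/2}+CR^{-\kappa},$$
with $C$ independent of $R$ and $s$. Therefore
$$\limsup_{\tau\to\infty}\int_\tau^{\tau+1}\Phi(x(s))\,ds\le CR^{-\kappa}.$$
Let $R\to\infty$. Since $\Phi(x(\cdot))$ is nonnegative and uniformly continuous, it tends to zero.

*Step 4: the averaged rate.* Average the first inequality in (10) over both variables. For $s$, use the density $\chi_R(2R-s)$. For $t$, use $\chi_R(3R-t)$ if $\alpha>\beta$ and $\chi_R(R-t)$ if $\alpha<\beta$. All pairs involved lie in $\Omega$ and satisfy $|t-s|\le2R$.

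By (13), the average of $B$ is at most $CR^{-2}R^{2-\kappa}$. By (14) and (15), the average of $\langle p(t),x(s)\rangle$ is at most $CR^{-\kappa}$. Since $\chi$ is positive on $[1/4,3/4]$,
$$\int_{5R/4}^{7R/4}\Phi(x(s))\,ds\le CR^{1-\kappa},\qquad R\ge1 .$$
Summing over $R=(7/5)^j$ proves (9), because $\kappa<1$.

*Step 5: equal orders.* Let $\alpha=\beta\le1$. Put $z=(x,u)$ and $\omega=(p+Lu,-Lx)$. Then $z=z_0-J^\alpha\omega$ and $\langle z,\omega\rangle=\langle x,p\rangle\ge\Phi(x)$. We have
$$\tfrac12|z-z_0|^2\le-J^\alpha\langle z-z_0,\omega\rangle,$$
by (2) if $\alpha<1$ and by differentiation if $\alpha=1$. Rearranging gives
$$\tfrac12|z|^2+J^\alpha\Phi(x)\le\tfrac12|z_0|^2 .$$
So the solution is bounded and global. Since $J^\alpha\Phi(x)(T)\ge k_\alpha(T)\int_0^T\Phi(x)$, estimate (9) follows.

If $\alpha=1$, then $\Phi(x(\cdot))$ is integrable and uniformly continuous, and hence tends to zero. If $\alpha<1$, take differences as in Lemma 4. For $t>h$ we have $\langle\Delta z,\Delta\omega\rangle=\langle\Delta x,\Delta p\rangle\ge0$. Thus (2) with $\Psi=|\cdot|$ gives
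$$|z(t)-z(t-h)|\le\sup|\omega|\int_{t-h}^tk_\alpha,\qquad t\ge h .$$
For fixed $R$, this tends to zero as $t\to\infty$, uniformly in $h\le R$. Consequently,
$$\tfrac12|z_0|^2\ge J^\alpha\Phi(x)(t)\ge k_{\alpha+1}(R)\big(\Phi(x(t))-o(1)\big).$$
Letting $t\to\infty$ and then $R\to\infty$ completes the proof. ∎

We next find the exact rate at a nondegenerate optimum. Suppose that each $f_i$ is $C^2$ near $v^\star$ and that $S=\sum_i\nabla^2f_i(v^\star)\succ0$. Then $\Theta=\{v^\star\}$. Define
$$H=\nabla^2F(\theta^\star)+L,\qquad G_0=(\mathbf 1\mathbf 1^T)\otimes S^{-1}.$$
The matrix $H$ is positive definite, since a null vector would have the form $\mathbf 1\otimes v$ with $v^TSv=0$.

**Theorem 2.** *In addition to the hypotheses of Theorem 1, suppose that each $f_i$ is $C^2$ near $v^\star$, that $S\succ0$, and that $(\alpha,\beta)\ne(1,1)$. Then every solution satisfies*
$$\theta(t)-\theta^\star=\frac{t^{-\kappa}}{\Gamma(1-\kappa)}\,\zeta+o(t^{-\kappa}),\qquad\zeta=1_{\{\alpha\le\beta\}}G_0x_0-1_{\{\beta\le\alpha\}}(I-G_0H)L^\dagger u_0 .\tag{16}$$
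*The vector $\zeta$ is nonzero if and only if at least one of the following holds:*

*(i) $\alpha\le\beta$ and $\frac1n\sum_i\theta_i(0)\ne v^\star$;*

*(ii) $\beta\le\alpha$ and $L\lambda(0)+\nabla F(\theta^\star)\ne0$.*

*Proof.* Here $\kappa<1$. By Theorem 1, $x(t)\to0$. Hence $e=p-Hx$ is bounded, and $e(t)=o(|x(t)|)$ as $t\to\infty$. Denote Laplace transforms by a tilde and use principal powers. From (8),
$$M(s)\tilde x=s^{\alpha-1}x_0-s^{-1}Lu_0-\tilde e,\qquad M(s)=s^\alpha I+H+s^{-\beta}L^2 .\tag{17}$$

We first estimate $G=M^{-1}$. For $s=|s|e^{i\vartheta}\neq0$ with $|\vartheta|\le\pi/2$, and a complex unit vector $w$,
$$\operatorname{Re}\big(e^{-i(\alpha-\beta)\vartheta/2}\,\bar w^TM(s)w\big)=\big(|s|^\alpha+|s|^{-\beta}|Lw|^2\big)\cos\frac{c\vartheta}2+\bar w^THw\,\cos\frac{(\alpha-\beta)\vartheta}2>0 .$$
So $M(s)$ is invertible there. As $|s|\to\infty$, we have $s^{-\alpha}M(s)\to I$.

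For $s\to0$, write $M$ in blocks along $\ker L\oplus\operatorname{ran}L$. The second diagonal block has an inverse of size $O(|s|^\beta)$, and its Schur complement is $H_{11}+O(|s|^\kappa)$. Therefore
$$G(s)=\operatorname{diag}(H_{11}^{-1},0)+O(|s|^\kappa)=G_0+O(|s|^\kappa).$$
Both limits are uniform in $\arg s$. By compactness, there is $\varepsilon>0$ such that $G$ is analytic on the sector $\Sigma=\{s\ne0:|\arg s|\le\pi/2+\varepsilon\}$, with
$$|G(s)|\le\frac C{1+|s|^\alpha},\qquad|G(s)-G_0|\le C|s|^\kappa .\tag{18}$$

Put $\tilde r=G(s^{\alpha-1}x_0-s^{-1}Lu_0)$, so that $|\tilde r|\le C/|s|$. Since $Lu_0=L^2L^\dagger u_0$ and $GM=I$,
$$\tilde r=s^{\alpha-1}Gx_0-s^{\beta-1}(I-GH-s^\alpha G)L^\dagger u_0=s^{\kappa-1}\zeta+O(|s|^{\kappa+\delta-1})\tag{19}$$
on $\Sigma$, for some $\delta>0$.

We use the standard inversion formula for sectorial transforms [17]. A function that is analytic and $O(|s|^{-a})$ on $\Sigma$, with $a>0$, is a Laplace transform. Its inverse is its integral against $e^{st}/(2\pi i)$ along the two boundary rays of $\Sigma$, joined by the arc $|s|=1/t$. In this integral a term of size $O(|s|^\mu)$ contributes $O(t^{-1-\mu})$, a constant contributes zero, and $s^{\kappa-1}$ contributes $k_{1-\kappa}(t)$.

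By (18) and (19), the inverse transforms $g$ of $G$ and $r$ of $\tilde r$ therefore satisfy
$$|g(t)|\le C\min\{t^{\alpha-1},t^{-1-\kappa}\},\qquad|r(t)|\le C,\qquad r(t)=k_{1-\kappa}(t)\zeta+O(t^{-\kappa-\delta}).$$
Equation (17) becomes $x=r-g*e$.

Let $\nu(t)=(1+t)^{-\kappa}$. Splitting the convolution at $t/2$ shows that $|g|*\nu\le C_1\nu$. Given $\eta>0$, choose $T_\eta$ such that $|e|\le\eta|x|$ on $[T_\eta,\infty)$. The restriction of $e$ to $[0,T_\eta]$ contributes $O((1+t)^{-1-\kappa})$ to $g*e$.

For $\eta=1/(2C_1)$, the quantity $N(T)=\sup_{[0,T]}|x|/\nu$ thus satisfies $N(T)\le C+N(T)/2$. Hence $N(\infty)<\infty$. For arbitrary $\eta$ we now get $\limsup_{t\to\infty}|g*e|/\nu\le\eta C_1N(\infty)$. So $g*e=o(t^{-\kappa})$, which proves (16).

Finally, $LG_0=0$ gives $L\zeta=-1_{\{\beta\le\alpha\}}u_0$. Also, $u_0=0$ exactly when $Lu_0=L\lambda(0)+\nabla F(\theta^\star)$ vanishes, and $G_0x_0=0$ exactly when $Px_0=0$. The last assertion follows. ∎

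For the costs (6) with $\alpha=\beta=1$, system (7) is a linear differential equation, so its convergence is exponential. Now take the zero initial values of [3], and suppose that $v^\star\ne0$ and that the $\widehat b_i$ are not all equal. By Theorem 2, every other pair in the triangle gives an error of exact order $t^{-\kappa}$. Any gain in speed from these fractional orders is therefore limited to a finite time interval.

It remains to show that the triangle cannot be enlarged.

**Theorem 3.** *Let $\alpha,\beta\in(0,2)$ and $\alpha+\beta>2$. Consider (7) with zero initial values on the complete graph with $n$ vertices and unit weights.*

*(a) For every sufficiently large $n$, there are strongly convex quadratic costs on $\mathbb R$ for which $\theta$ is unbounded.*

*(b) Suppose that $\alpha>\beta$, and fix any invertible $\widehat A$, any $\widehat C\succ0$ and any $\rho\ge0$. For every sufficiently large $n$, there are $\widehat b_1,\dots,\widehat b_n$ such that $\theta$ is unbounded for the costs (6).*

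*Proof.* For quadratic costs, write $\nabla F(\theta)=W\theta-b$, and define $M$ by (17) with $H=W+L$. The system is linear and has a unique global solution. If $\theta$ is bounded, then $M(s)\tilde\theta(s)=b/s$ for every $s$ with $\operatorname{Re}s>0$.

Suppose that $M(s_0)$ is singular for some $s_0$ with $\operatorname{Re}s_0>0$. Real vectors span $\mathbb C^{nd}$, so some real $b$ lies outside the range of $M(s_0)$. For this $b$, the trajectory $\theta$ is unbounded. In case (b), every real $b$ can be realized, because $b_i=\widehat A^T\widehat C^{-1}\widehat b_i$. It thus suffices to find $s_0$. On the complete graph, $L=n(I-P)$.

(a) Take $W=I+n^2e_1e_1^T$, where $e_1$ is the first coordinate vector. Then
$$M=\mu_0P+\mu_1(I-P)+n^2e_1e_1^T,\qquad\mu_0=s^\alpha+1,\qquad\mu_1=s^\alpha+1+n+n^2s^{-\beta}.$$
If $\mu_0\mu_1\ne0$, the matrix determinant lemma shows that $M$ is singular exactly when
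$$\frac1{n^2}+\frac1{n\mu_0}+\frac{1-1/n}{\mu_1}=0 .$$
Substitute $s=n^{1/c}\sigma$. As $n\to\infty$, we have $n^{-\alpha/c}\mu_0\to\sigma^\alpha$ and $n^{-1-\alpha/c}\mu_1\to\sigma^{-\beta}$, locally uniformly in $\operatorname{Re}\sigma>0$. After multiplication by $n^{1+\alpha/c}$, the left side converges locally uniformly to $\sigma^{-\alpha}+\sigma^\beta$. This limit has an isolated zero at $e^{i\pi/c}$, whose real part is positive because $c>2$. Hurwitz's theorem gives $s_0$ for all large $n$.

(b) Here $W=I_n\otimes H_0$ with $H_0=\widehat A^T\widehat C^{-1}\widehat A+\rho I$. If $h$ is an eigenvalue of $H_0$, then $s^\alpha+h+n+n^2s^{-\beta}$ is an eigenvalue of $M(s)$. Substitute $s=n^{2/c}\sigma$ and divide by $n^{2\alpha/c}$. The result is
$$\sigma^\alpha+\sigma^{-\beta}+(h+n)\,n^{-2\alpha/c}.$$
The last term tends to zero because $2\alpha>c$. Hurwitz's theorem again gives a zero near $e^{i\pi/c}$. ∎

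## 4. Illustrative Example

Take two agents joined by an edge of unit weight, with zero initial values. In (6), let $d=1$, $\widehat A=1$, $\widehat C=2$, $\rho=1/2$, $\widehat b_1=4$ and $\widehat b_2=0$. Then $v^\star=1$, and (7) can be solved explicitly:
$$\frac{\theta_1+\theta_2}2=1-E_\alpha(-t^\alpha),\qquad\frac{\tilde\theta_1-\tilde\theta_2}2=\frac{s^{\beta-1}}{s^{\alpha+\beta}+3s^\beta+4}.$$
In (16) we have $G_0x_0=-(1,1)$ and $(I-G_0H)L^\dagger u_0=\frac14(-1,1)$, in agreement with these formulas. The table lists the resulting leading terms.

| $(\alpha,\beta)$ | In the ranges of Theorems 1 and 2 of [3] | Leading term of $\theta(t)-\theta^\star$ |
|---|---|---|
| $(1.5,\,0.3)$ | no | $(\frac14,-\frac14)\,t^{-0.3}/\Gamma(0.7)$ |
| $(0.5,\,1.5)$ | no | $-(1,1)\,t^{-1/2}/\sqrt\pi$ |
| $(0.995,\,0.995)$ | yes | $-(\frac34,\frac54)\,t^{-0.995}/\Gamma(0.005)$ |

In the first row the slowest part of the error is the disagreement between the agents. In the second it is their common bias. In the third, the factor $1/\Gamma(0.005)\approx0.005$ makes the algebraic tail small, so a short simulation can look like the integer order flow.

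## 5. Conclusion

For orders in $(0,2)$ and zero initial velocities, the fractional primal-dual flow approaches the optimal set for every problem satisfying Assumptions 1 and 2 if and only if $\alpha+\beta\le2$. In this range the averaged Lagrangian gap is $O(T^{-\kappa})$. At a nondegenerate $C^2$ optimum, and for $(\alpha,\beta)\ne(1,1)$, the error has exact order $t^{-\kappa}$ for generic initial values. When there are several minimizers, we have proved convergence to the optimal set, but not to a single point of it. That question and the case of directed graphs are left for future work.
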